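# Tight Dynamic Regret Bounds between Dual Averaging and Mirror Descent in Normed Vector Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far tuning can improve the dynamic regret of lazy online strategies. We classify a strategy by the number $d$ of nested projections behind its decisions. Gradient weights may be arbitrary and adaptive, and any number of copies may be combined. The strategies $S$, S-I and S-II of Meng and Liu have $d=1$, $d=2$ and $d=T$. In Hilbert space, with horizon $T$ and path length $P$, the minimax dynamic regret is
$$\Theta\Big(\sqrt{T(1+P)}+T^{2/3}(P/d)^{1/3}\Big).$$
We prove the corresponding formula in $\ell_q$ for every $2\le q<\infty$ and every accuracy of the optimistic estimates. For $d=1$ in Euclidean space, no choice of regularizers improves the rate.

**Keywords:** dynamic regret, lower bound, optimistic online learning, dual averaging, mirror descent

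## 1 Introduction

In online convex optimization (Zinkevich, 2003), a learner repeatedly picks $x_t$ from a convex set $C$ and then pays a convex loss $\varphi_t(x_t)$. Its dynamic regret against $z_1,\dots,z_T\in C$ is
$$\operatorname{regret}(z_1,\dots,z_T)=\sum_{t=1}^T\varphi_t(x_t)-\sum_{t=1}^T\varphi_t(z_t).$$
In Hilbert space, when the path length $\sum_t\|z_t-z_{t-1}\|$ is at most $P$, the minimax rate is $\sqrt{T(1+P)}$ (Zinkevich, 2003; Zhang et al., 2018).

Mirror descent, or greedy projection, attains this rate. Dual averaging, or lazy projection, sums the gradients first and projects once. Meng and Liu (2021) gave a common analysis of three optimistic strategies: a two-parameter form $S$ of dual averaging, its relaxation S-I, and mirror descent S-II. Their dynamic bound for lazy projection multiplies each move of the comparator by a quantity that can be of order $T$. They close by calling for adaptive algorithms with tighter bounds.

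Some limits of laziness are known. Jacobsen and Cutkosky (2022) proved linear dynamic regret for a class of strategies driven by the unweighted gradient sum. Weights escape their example: Ahn et al. (2024) obtained $O(T^{2/3}P^{1/3})$ on an interval by discounting. Mhaisen and Iosifidis (2025) recovered the optimal rate by adding normal vectors of $C$ to the sum. They later gave upper and lower bounds for a rule that projects its unweighted sum periodically (Mhaisen and Iosifidis, 2026). To our knowledge, no earlier lower bound prevents adaptive weights, better regularizers or a meta-algorithm from making dual averaging optimal.

This paper rules out all three. Its contributions are as follows.

- We find the minimax dynamic regret of strategies with $d$ nested projections, in $\ell_q$ and with estimates of any accuracy (Theorems 1 and 2). The lower bound uses one fixed set and linear losses chosen in advance. It allows randomization, signed weights and ensembles of any size.
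- In Hilbert space, no tuning of $S$ or S-I beats $T^{2/3}P^{1/3}$. For $P\ge1$, order $\sqrt{T/P}$ nested projections are necessary and sufficient for the optimal rate.
- The bound $T^{2/3}P^{1/3}$ for $S$ persists for arbitrary regularizers, even if the learner chooses adaptively among exponentially many of them (Theorem 3).

The lower bounds are the new part. The upper bound combines known ingredients.

## 2 Preliminaries

Fix $2\le q<\infty$ and $p=q/(q-1)$. Let $E=\ell_q$ and $E^*=\ell_p$, over a finite or countable index set. We omit subscripts on norms. Let $C$ be a nonempty closed convex subset of the unit ball of $E$, and let $\chi_C$ be its $0/+\infty$ indicator. Until Section 6.2 the regularizer is
$$\psi(x)=\tfrac1q\|x\|^q+\chi_C(x).$$
Put $J(x)_i=|x_i|^{q-1}\operatorname{sgn}x_i$, so that $\|J(x)\|=\|x\|^{q-1}\le1$ on $C$. The *projection* is
$$\Pi(y)=\arg\max_{x}\ \langle y,x\rangle-\psi(x),\qquad y\in E^*.$$
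A point $x\in C$ equals $\Pi(y)$ if and only if
$$\langle y-J(x),z-x\rangle\le0\quad\text{for all }z\in C.\tag{1}$$
In particular $\Pi(J(x))=x$. For $q=2$, $J$ is the identity and $\Pi$ is the metric projection onto $C$.

Following Meng and Liu, write $\star$ for the Fenchel conjugate and
$$B(z,y)=\psi(z)+\psi^\star(y)-\langle y,z\rangle$$
for the generalized Bregman divergence. The next lemma collects standard facts. All lemmas are proved in the appendices.

**Lemma 1.** Let $\phi(r)=2^{2-q}|r|^q/q$, which satisfies $\phi^\star(s)\le2|s|^p$. For $a,z,z'\in C$, $y\in E^*$ and $x=\Pi(y)$:

(a) $B(z,y)\ge B(z,J(x))\ge\phi(\|z-x\|)$;

(b) $B(z,J(a))\le2$;

(c) $B(z',y)-B(z,y)\le(1+\|y\|)\|z'-z\|$.

## 3 Online Convex Optimization

An instance has parameters $T\ge1$, $0\le P\le T$ and $0<\sigma\le1$. The learner knows them and knows $C$. In round $t$, it receives an estimate $\hat g_t\in E^*$, plays $x_t\in C$, and observes $g_t\in\partial\varphi_t(x_t)$. We require
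$$\|g_t\|\le1,\qquad\|g_t-\hat g_t\|\le\sigma,\qquad\sum_{t=2}^T\|z_t-z_{t-1}\|\le P.$$
The problem without estimates has $\sigma=1$ and $\hat g_t=0$. Our lower bounds cover it too, since a learner may ignore its estimates.

## 4 Strategies

Let $G_t=\operatorname{span}\{g_1,\dots,g_{t-1},\hat g_1,\dots,\hat g_t\}$. Before the game, the learner fixes a finite set $\mathcal A\subset C$ of starting points.

**Definition 1 (Depth).** A point has *depth $d$* in round $t$ if it is the end $x^d$ of a chain
$$x^0\in\mathcal A,\qquad x^j=\Pi\big(J(x^{j-1})+y^j\big),\quad y^j\in G_t,\quad j=1,\dots,d.\tag{2}$$
A learner has depth $d$ if every $x_t$ is a convex combination of such points.

The chains and the combination may be rebuilt in every round, using the whole history and private randomness. Taking $y^j=0$ shows that depth $d$ includes all smaller depths.

Choose the subgradient $J(x)\in\partial\psi(x)$, as Meng and Liu do for their projection algorithms. Their strategies then read
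$$\begin{aligned}
S:&\quad x_t=\Pi\Big(J(a)-\eta_t\sum_{i<t}\theta_ig_i-\eta_t\theta_t\hat g_t\Big),\\
\text{S-I}:&\quad \tilde x_t=\Pi\Big(J(a)-\eta_t\sum_{i<t}\theta_ig_i\Big),\quad x_t=\Pi\big(J(\tilde x_t)-\eta_t\theta_t\hat g_t\big),\\
\text{S-II}:&\quad \tilde x_t=\Pi\big(J(\tilde x_{t-1})-\theta_{t-1}g_{t-1}\big),\quad x_t=\Pi\big(J(\tilde x_t)-\theta_t\hat g_t\big),\quad\tilde x_1=a.
\end{aligned}$$
They have depths $1$, $2$ and $T$, however the parameters are adapted.

**Remark 1.** Discounting, sliding windows and restarts from $\mathcal A$ preserve depth. So does replacing $\hat g_t$ by a linear predictor built from past gradients. On linear losses, so does any meta-algorithm that averages or samples its experts' decisions. Adding normal vectors of $C$ to the gradient sum is not a free operation in this model.

The upper bound uses the periodic projection of Mhaisen and Iosifidis (2026), with restarts and optimism added. Fix $a\in C$, $\eta>0$ and integers $m,d\ge1$. Set $y_1=J(a)$ and
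$$x_t=\Pi(y_t-\eta\hat g_t),\qquad y_t'=y_t-\eta g_t,\qquad
y_{t+1}=\begin{cases}J(a)&\text{if }dm\mid t,\\ J(\Pi(y_t'))&\text{if }m\mid t,\ dm\nmid t,\\ y_t'&\text{otherwise.}\end{cases}\tag{3}$$
This learner has depth $d$. For $m=1$ and $d=T$ it is S-II. For $d=1$ it is $S$ with restarts.

## 5 Regret Analysis

Define
$$\delta_d=\Big(\frac{1+P}{T}\Big)^{1/q}+\min\Big\{\Big(\frac{P}{\sigma dT}\Big)^{1/(q+1)},\ d^{-1/q}\Big\}.$$
We show that the minimax regret at depth $d$, in the worst case over $C$, has order $\sigma T\delta_d$.

**Theorem 1 (Upper Bound for Depth $d$).** On every $C$, rule (3) satisfies
$$\sum_{t=1}^T\langle g_t,x_t-z_t\rangle\le\frac{2\lceil T/(dm)\rceil+2P}{\eta}+(m-1)P+\frac1\eta\sum_{t=1}^T\phi^\star\big(\eta\|g_t-\hat g_t\|\big).\tag{4}$$
With $\eta=\delta_d^{q-1}/\sigma$ and $m=\lceil\delta_d^{-q}/d\rceil$, its dynamic regret is at most $6\sigma T\delta_d$.

*Proof.* The one-round estimate is essentially that of Meng and Liu. Put $\hat y_t=y_t-\eta\hat g_t$ and $b_t=\phi^\star(\eta\|g_t-\hat g_t\|)$. For $w\in C$, Lemma 1(a) and the Fenchel–Young inequality give
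$$\begin{aligned}\langle y_t',w\rangle-\psi(w)&=\langle y_t',x_t\rangle-\psi(x_t)+\langle y_t'-\hat y_t,w-x_t\rangle-B(w,\hat y_t)\\&\le\psi^\star(y_t)-\eta\langle g_t,x_t\rangle+b_t.\end{aligned}$$
Taking the supremum over $w$ yields
$$\eta\langle g_t,x_t-z_t\rangle\le B(z_t,y_t)-B(z_t,y_t')+b_t.$$
We always have $\|y_{t+1}\|\le1+\eta(m-1)$. If $dm\nmid t$, parts (a) and (c) of Lemma 1 therefore give
$$B(z_{t+1},y_{t+1})\le B(z_t,y_t')+\big(2+\eta(m-1)\big)\|z_{t+1}-z_t\|.$$
Each of the $\lceil T/(dm)\rceil$ starts contributes at most $2$, by part (b). Summing proves (4).

With the stated parameters, the first term of (4) is at most $2\sigma\delta_d^{1-q}(T\delta_d^q+1+P)\le4\sigma T\delta_d$. The last term is at most $2\sigma T\delta_d\cdot\frac1p2^{-1/(q-1)}\le\sigma T\delta_d$, using the exact value of $\phi^\star$ from Appendix A. The middle term vanishes if $\delta_d\ge d^{-1/q}$. Otherwise $\delta_d^{q+1}\ge P/(\sigma dT)$, and the middle term is at most $P\delta_d^{-q}/d\le\sigma T\delta_d$. ∎

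We now construct the set for the lower bound. A *block* is a copy of $\ell_q$ with unit vectors $c$, $e_1,e_2,\dots$ and $f_1,f_2,\dots$. We use the same symbols for the dual unit vectors. For $\varepsilon>0$, consider the closed convex cone
$$K_\varepsilon=\Big\{\mu c+\sum_vs_ve_v+\sum_i\nu_if_i\ :\ \|s_+\|\le\varepsilon\mu\Big\},$$
where $s_+$ is the coordinatewise positive part.

Split $E=\ell_q$ into countably many blocks. Give each block a parameter $\varepsilon\in\{2^{-1},2^{-2},\dots\}$, with every value used infinitely often. Let $K\subset E$ be the product of the corresponding cones, and set
$$C_q=K\cap\{x:\|x\|\le1\}.$$
Once a block is fixed, $\mu(x)$ denotes the $c$-coordinate of $x$ in that block.

**Lemma 2 (One Projection).** Let $C=C_q$, and fix a block with parameter $\varepsilon$. For every $y\in E^*$ and $x=\Pi(y)$, there are $\beta\in(0,1]$, $\kappa\in\mathbb R$ and a nonnegative $\lambda\in\ell_p$ such that, on this block,
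$$J(x)=\beta\Big(y+\kappa c-\sum_v\lambda_ve_v\Big).$$
Moreover, $\mu(x)=0$ or $\kappa\le\varepsilon\|\lambda\|$.

**Theorem 2 (Lower Bound for Depth $d$).** Let $C=C_q$. For all $T,P,\sigma,d$ and every possibly randomized learner of depth $d$, there is a fixed instance with linear losses on which
$$\mathbb E\operatorname{regret}(z_1,\dots,z_T)\ge\frac{\sigma T\delta_d}{1024\,q}.$$

*Proof.* We give one random instance for each term of $\delta_d$. Averaging then yields a fixed instance. Let $r_1,\dots,r_T$ be independent uniform signs. For an epoch length $m$, let $v(t)=\lceil t/m\rceil$ be the epoch of round $t$.

*Step 1: the first term.* This is the classical argument and applies to every learner (compare Abernethy et al., 2008; Zhang et al., 2018). Take $m=\lceil T/(1+\lfloor P/2\rfloor)\rceil\le6T/(1+P)$. In any block, set
$$\hat g_t=0,\qquad g_t=-\sigma r_tf_t,\qquad z_t=m^{-1/q}\sum_{i\le T:\,v(i)=v(t)}r_if_i.$$
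The comparator moves at most $\lfloor P/2\rfloor$ times, by at most $2$ each time. The learner's expected loss is zero. So the expected regret is
$$\sigma Tm^{-1/q}\ge\tfrac13\sigma T\big((1+P)/T\big)^{1/q}.$$

*Step 2: the instance for the second term.* Assume $P>0$, and let
$$m=\Big\lceil\frac1d\Big(\frac{\sigma dT}{P}\Big)^{q/(q+1)}\Big\rceil.$$
Let $\varepsilon$ be the power of $1/2$ with
$$\frac{\sigma}{32}(dm)^{-1/q}<\varepsilon\le\frac{\sigma}{16}(dm)^{-1/q}.$$
Infinitely many blocks have this parameter, and $\mathcal A$ is a finite subset of $\ell_q$. We can therefore fix such a block with $\mu(a)\le1/4$ for all $a\in\mathcal A$. In it, set
$$\hat g_t=-\tfrac12\big(e_{v(t)}+\sigma f_{2t-1}\big),\qquad g_t=-\tfrac12\big(e_{v(t)}+\sigma r_tf_{2t}\big),\qquad z_t=\rho\,\big(c+\varepsilon e_{v(t)}\big),$$
where $\rho=(1+\varepsilon^q)^{-1/q}$. Then $\|g_t\|\le1$, $\|g_t-\hat g_t\|\le\sigma$ and $z_t\in C_q$. The path length is at most
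$$2\varepsilon T/m\le\sigma dT\,(dm)^{-(q+1)/q}\le P.$$

*Step 3: points of depth $d$ have $\mu$ bounded away from $1$.* Define a linear map $Q:E^*\to\ell_p$ by
$$(Qy)_v=\frac1\sigma\sum_{t\le T:\,v(t)=v}\big(\langle y,f_{2t-1}\rangle+r_t\langle y,f_{2t}\rangle\big)-\langle y,e_v\rangle.$$
It annihilates $c$, every $g_t$ and every $\hat g_t$. Its rows use disjoint coordinates, so Hölder's inequality gives
$$\|Q\|\le(2m\sigma^{-q}+1)^{1/q}\le2m^{1/q}/\sigma.$$

Take any chain (2), and apply Lemma 2 to its $j$-th projection to get $\beta_j$ and $\lambda^j\ge0$. The vector $y^j$ has zero $c$-coordinate, and $Qy^j=0$. Hence
$$QJ(x^j)=\beta_j\big(QJ(x^{j-1})+\lambda^j\big),\qquad\mu(x^j)^{q-1}\le\beta_j\big(\mu(x^{j-1})^{q-1}+\varepsilon\|\lambda^j\|\big).\tag{5}$$
The inequality is trivial if $\mu(x^j)=0$, and otherwise follows from $\kappa\le\varepsilon\|\lambda^j\|$.

Put $\Lambda^j=\beta_j\beta_{j+1}\cdots\beta_d\,\lambda^j$. Unrolling (5), and using $\|J\|\le1$ on $C$, gives
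$$\Big\|\sum_{j=1}^d\Lambda^j\Big\|\le2\|Q\|,\qquad\mu(x^d)^{q-1}\le\frac14+\varepsilon\sum_{j=1}^d\|\Lambda^j\|.$$
The vectors $\Lambda^j$ are nonnegative, so $\sum_j\|\Lambda^j\|^p\le\|\sum_j\Lambda^j\|^p$. By Hölder's inequality,
$$\varepsilon\sum_{j=1}^d\|\Lambda^j\|\le\varepsilon d^{1/q}\Big\|\sum_{j=1}^d\Lambda^j\Big\|\le\frac{4\varepsilon(dm)^{1/q}}{\sigma}\le\frac14.$$
Thus $\mu(x^d)\le2^{-1/(q-1)}\le1-\frac1{2(q-1)}$. Since $\mu$ is linear, the same bound holds for every decision $x_t$.

*Step 4: the regret.* The sign $r_t$ is independent of $x_t$, and the cone constraint gives $\langle e_{v(t)},x_t\rangle\le\varepsilon\mu(x_t)$. Also $\rho\ge1-\varepsilon^q/q\ge1-\frac1{4(q-1)}$. Therefore
$$\mathbb E\langle g_t,x_t-z_t\rangle\ge\frac\varepsilon2\big(\rho-\mathbb E\mu(x_t)\big)\ge\frac{\varepsilon}{8q}.$$
Since $dm\le2\max\{(\sigma dT/P)^{q/(q+1)},d\}$, the expected regret is at least $\sigma T/(512q)$ times the second term of $\delta_d$. The worse of the two instances gives the theorem. ∎

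**Remark 2.** In this instance the learner earns reward only by moving along $c$, yet no gradient has a component along $c$. Such motion comes only from the normal vectors subtracted by projections. Step 3 shows that these vectors cannot cancel modulo the gradients, so many of them are needed.

**Remark 3.** One may also allow averaging inside the chain, replacing $x^{j-1}$ by any convex combination of points from the previous layer. By the identity in (5), $\beta_j\|\lambda^j\|\le2\|Q\|$. Each layer then raises the supremum of $\mu^{q-1}$ by at most $2\varepsilon\|Q\|$. So Theorem 2 holds for this larger class with $d^q$ in place of $d$.

## 6 Instantiations

### 6.1 $\psi$ is Squared Norm

Let $q=2$. Then S-I and S-II are the optimistic lazy and greedy projections, OLP and OGP, of Meng and Liu.

**Corollary 1 (Depth Needed for the Optimal Rate).** Without estimates, the minimax dynamic regret at depth $d$ is $\Theta\big(\sqrt{T(1+P)}+T^{2/3}(P/d)^{1/3}\big)$. For $P\ge1$, it is $O(\sqrt{TP})$ if and only if $d=\Omega(\sqrt{T/P})$.

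*Proof.* Put $\sigma=1$. If $d^{-1/2}<(P/(dT))^{1/3}$, then $d>(T/P)^2$ and $(P/(dT))^{1/3}<P/T\le\sqrt{P/T}$. So dropping $d^{-1/2}$ from the minimum changes $\delta_d$ by a factor of at most $2$. ∎

**Corollary 2 (Lazy versus Greedy).** For $1\le P\le T$, the best worst-case dynamic regret has the following order.

| Class | Without estimates | Estimates of accuracy $\sigma$ |
|---|---|---|
| $S$, OLP and their ensembles, with any tuning | $T^{2/3}P^{1/3}$ | $\min\{\sigma T,\ (\sigma T)^{2/3}P^{1/3}\}$ |
| OGP | $\sqrt{TP}$ | $\sigma\sqrt{TP}$ |

*Proof.* Apply Theorem 2 with $d=2$ and $d=T$, and Theorem 1 with $d=1$ and $d=T$. The restarts in (3) can be imitated within $S$ by taking $\theta_t=M^{v(t)}$ and $\eta_t=\eta M^{-v(t)}$. On a given gradient sequence this changes each decision by at most $\eta T/M$, which is negligible for large $M$. ∎

**Remark 4.** Simply minimizing $\langle\hat g_t,\cdot\rangle$ over $C$ has regret at most $2\sigma T$. When $\sigma\le P/T$, no tuning of OLP improves on this by more than a constant factor.

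The separation persists for the common estimate $\hat g_t=g_{t-1}$. The instance of Step 2 with $d=2$, $P=1$ and $\sigma=T^{-1/4}$ has
$$V_T:=\sum_{t\ge2}\|g_t-g_{t-1}\|^2\le\tfrac12(\sigma^2T+T/m)=O(\sqrt T).$$
On it OLP has regret $\Omega(\sqrt T)$. By (4), tuned OGP has regret $O(\sqrt{1+V_T})=O(T^{1/4})$.

**Remark 5.** The meta-algorithm of Jun et al. (2017), run over lazy base learners, has regret $O(\sqrt{|I|\log T})$ on every interval $I$. It has depth one, so its dynamic regret on $C_2$ is still $\Omega(T^{2/3}P^{1/3})$. See Wang et al. (2026) for a study of the relation between these two criteria.

### 6.2 $\psi$ is Arbitrary

The strategy $S$ allows a general regularizer, and one might hope to fit it to $C$. Call $\psi_i:C\to\mathbb R\cup\{+\infty\}$ *admissible* if it is lower semicontinuous, is finite on the relative interior of $C$, and has a unique minimizer. Convexity is not required.

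A learner is *lazy with respect to* $\psi_1,\dots,\psi_R$ if every $x_t$ is a convex combination of points from the sets
$$\arg\max_{x\in C}\ \langle y,x\rangle-\psi_i(x),\qquad y\in G_t,\quad 1\le i\le R.$$
Starting points are absorbed into the $\psi_i$. Any schedule of regularizers fixed in advance is included.

**Theorem 3 (Lower Bound for Every Regularizer).** Let $q=2$. For all $T,P,\sigma,R$, there is a compact convex subset $C$ of a Euclidean unit ball, of dimension $O(T(T+\log R))$, with the following property. For any $R$ admissible regularizers on $C$ and any possibly randomized learner that is lazy with respect to them, some fixed instance with linear losses gives
$$\mathbb E\operatorname{regret}(z_1,\dots,z_T)\ge c_0\,\sigma T\delta_1,$$
where $c_0>0$ is an absolute constant.

The proof uses concentration and a net, as in Milman's (1971) proof of Dvoretzky's theorem.

**Lemma 3 (Concentration).** Let $A,A'$ be measurable subsets of the unit sphere of $\mathbb R^D$ at distance at least $\gamma$, where $0<\gamma\le1$. Their uniform probabilities satisfy $\Pr(A)\Pr(A')\le e^{-D\gamma^2/4}$.

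*Proof of Theorem 3.* Assume $P>0$. The case $P=0$ needs only the last paragraph of the proof, with $m=T$ in the construction.

*Step 1: the set.* Put
$$m=\lceil(\sigma T/P)^{2/3}\rceil,\quad k=\lceil T/m\rceil,\quad\varepsilon=\frac{\sigma}{10\sqrt{2m}},\quad D=\big\lceil400\ln(16R^2k^2\,21^{2T})\big\rceil.$$
Let $C\subset(\mathbb R^D)^{k+1}$ consist of the points
$$x=\tfrac12\big(\bar x,\ \varepsilon x[1],\dots,\varepsilon x[k]\big),\qquad\bar x=\sum_{v=1}^kx[v],\qquad\sum_{v=1}^k\|x[v]\|\le1.$$
We call $x[v]\in\mathbb R^D$ the $v$-th *slot* of $x$.

*Step 2: the instance.* Draw a uniformly random orthonormal system $u,\xi_1,\dots,\xi_{2T}$ in $\mathbb R^D$. Let $U_v\in(\mathbb R^D)^k$ have $u$ in position $v$ and zeros elsewhere. With $v(t)=\lceil t/m\rceil$, set
$$\hat g_t=-\tfrac12\big(\sigma\xi_{2t-1},U_{v(t)}\big),\qquad g_t=-\tfrac12\big(\sigma\xi_{2t},U_{v(t)}\big),\qquad z_t=\tfrac12\big(u,\varepsilon U_{v(t)}\big).$$
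The norm conditions hold, and the path length is at most $\varepsilon T/m\le P$. For $x\in C$,
$$4\langle g_t,x-z_t\rangle=\varepsilon\big(1-\langle u,x[v(t)]\rangle\big)-\sigma\langle\xi_{2t},\bar x\rangle.\tag{6}$$

Let $y$ be a linear combination of $-\hat g_1,-g_1,\dots,-\hat g_T,-g_T$ with coefficients $w_1,\dots,w_{2T}$. Put $N=\sigma\sum_jw_j\xi_j$. Let $A_v$ be the sum of the at most $2m$ coefficients from epoch $v$, so that $\varepsilon|A_v|\le0.1\|N\|$ by Cauchy–Schwarz. Since $4\langle y,x\rangle=\langle N,\bar x\rangle+\varepsilon\sum_vA_v\langle u,x[v]\rangle$, we obtain
$$\big|4\langle y,x\rangle-\langle N,\bar x\rangle\big|\le0.1\|N\|\qquad\text{for all }x\in C.\tag{7}$$

*Step 3: a good event.* For a unit vector $\omega\in\mathbb R^D$, put
$$C_v(\omega)=\{x\in C:\|x[v]-\omega\|\le0.1\},\qquad F_{i,v}(\omega)=\min_{C_v(\omega)}\psi_i.$$
If $x\in C_v(\omega)$, its other slots have total norm at most $0.1$, so $\|\bar x-\omega\|\le0.2$. The set $C_v(\omega)$ meets the relative interior of $C$, so $F_{i,v}$ is finite. Its sublevel sets are compact, so it is measurable.

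Let $\alpha=1/(4Rk)$. Choose a quantile $\tau_{i,v}$ such that, for uniform $\omega$,
$$\Pr(F_{i,v}<\tau_{i,v})\le\alpha\le\Pr(W_{i,v}),\qquad W_{i,v}=\{\omega:F_{i,v}(\omega)\le\tau_{i,v}\}.$$
We claim that, with probability at least $1/2$, the following hold for all $i$ and $v$:

(i) $F_{i,v}(u)\ge\tau_{i,v}$;

(ii) every unit vector in $\operatorname{span}\{\xi_1,\dots,\xi_{2T}\}$ is within $0.2$ of $W_{i,v}$.

Indeed, (i) fails with probability at most $Rk\alpha=1/4$. For (ii), fix a $0.1$-net of the unit sphere of $\mathbb R^{2T}$ with at most $21^{2T}$ points. The system $(\xi_j)$ maps each net point to a uniform unit vector. By Lemma 3, this vector is farther than $0.1$ from $W_{i,v}$ with probability at most $\alpha^{-1}e^{-D/400}$. By the choice of $D$, the union bound over net points and pairs $(i,v)$ is at most $1/4$.

*Step 4: on this event, no maximizer lies in $C_v(u)$.* Suppose that $x\in C_v(u)$ maximizes $\langle y,\cdot\rangle-\psi_i$, with $y$ and $N$ as in Step 2. Let $\omega=N/\|N\|$ if $N\ne0$, and $\omega=\xi_1$ otherwise.

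By (ii), there is $\omega'\in W_{i,v}$ within $0.2$ of $\omega$. By (i), some $x'\in C_v(\omega')$ then satisfies
$$\psi_i(x')\le\tau_{i,v}\le\psi_i(x).$$
We have $\langle\omega,\bar x'\rangle\ge0.6$. Since $\omega\perp u$, we also have $\langle\omega,\bar x\rangle\le0.2$.

If $N\neq0$, then (7) gives $4\langle y,x'-x\rangle\ge0.2\|N\|>0$, contradicting the maximality of $x$. If $N=0$, then $y=0$, and $x'\ne x$ contradicts the uniqueness of the minimizer of $\psi_i$.

*Step 5: the regret.* On the good event, every maximizer has $\|x[v]-u\|>0.1$ and $\|x[v]\|\le1$ for every $v$. Hence $\langle u,x[v]\rangle\le1-1/200$, and this inequality passes to the convex combination $x_t$.

The first term on the right of (6) is always nonnegative. The second has mean zero at $x=x_t$, because $\xi_{2t}$ is symmetric given $u,\xi_1,\dots,\xi_{2t-1}$. So the expected regret is at least
$$\frac{\varepsilon T}{1600}\ge\frac{\sigma T}{32000}\min\Big\{\Big(\frac P{\sigma T}\Big)^{1/3},1\Big\}.$$

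For the first term of $\delta_1$, repeat Step 1 of Theorem 2 with orthonormal $f_1,\dots,f_T\in\mathbb R^D$. Use $g_t=-\sigma r_t(f_t,0)$ and place the comparator in slot $1$. This loses only a factor of $2$. Taking the worse instance and averaging completes the proof. ∎

**Remark 6.** For classes this large, the dimension must grow with $T$. In a Euclidean space of dimension $n$, let $x_t^\circ$ be the decision of OGP and let $H$ be the orthogonal projector onto $G_t$. The minimizer $x$ of $\|x-a\|^2+M\|H(x-x_t^\circ)\|^2$ over $C$ satisfies
$$x=\Pi\big(a-MH(x-x_t^\circ)\big),\qquad\|H(x-x_t^\circ)\|\le2/\sqrt M.$$
It therefore has depth one. At most $n$ rounds have $g_t\notin G_t$. For large $M$, playing $x$ thus matches the linearized regret of OGP up to $2n+1$.

## 7 Online Monotone Optimization

Meng and Liu also replace $\partial\varphi_t$ by a monotone operator $M_t$. Their $\operatorname{regret}^n$ is the infimum of the integral of $M_t$ over polygonal paths from $z_t$ to $x_t$ with $n$ intermediate vertices. They interpret $n$ as the permitted nesting level of meta-algorithms.

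**Corollary 3 (Generalized Regret).** For every $n\ge0$, Theorems 1–3 hold for the sum of $\operatorname{regret}^n$ over the rounds, with $g_t\in M_tx_t$.

*Proof.* The straight path and monotonicity give $\operatorname{regret}^nz_t\le\langle g_t,x_t-z_t\rangle$, so (4) applies. Equality holds for constant operators, and the lower bounds use only those. ∎

Thus no amount of nesting of meta-algorithms over lazy experts replaces the nesting of projections.

## 8 Conclusions and Future Work

We determined the minimax dynamic regret at every projection depth, up to a factor depending only on $q$. Although $S$, S-I and S-II share one analysis, the first two are polynomially worse than the third under every tuning. In Euclidean space, changing the regularizer does not close the gap for $S$.

Three questions remain open. Theorem 3 treats arbitrary regularizers only at depth one and for $q=2$. Remark 3 leaves a gap between $d$ and $d^q$ when averaging is allowed inside the chain. The exact dependence on the dimension is also unknown.

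## References

- J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- K. Ahn, Z. Zhang, Y. Kook and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. ICML, 2024.
- H. Bauschke, M. Bui and X. Wang. Projecting onto the intersection of a cone and a sphere. *SIAM Journal on Optimization*, 2018.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
- K.-S. Jun, F. Orabona, S. Wright and R. Willett. Improved strongly adaptive online learning using coin betting. AISTATS, 2017.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- Q. Meng and J. Liu. A unified analysis method for online optimization in normed vector space. arXiv preprint, 2021.
- N. Mhaisen and G. Iosifidis. On the dynamic regret of following the regularized leader: optimism with history pruning. ICML, 2025.
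- N. Mhaisen and G. Iosifidis. Partially lazy gradient descent for smoothed online learning. arXiv preprint, 2026.
- V. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Functional Analysis and Its Applications*, 1971.
- Y.-H. Wang, P. Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
- L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A: Proof of Lemma 1

Direct calculation gives $\phi^\star(s)=\frac2p\,2^{-1/(q-1)}|s|^p$. The coefficient equals $2^{2-p}/p$, which is at most $2$ for all $q\ge2$.

The coefficient is at most $1$ only when $p\,2^{p}\ge4$, which includes $2\le q\le3$. For larger $q$, the last term of (4) is bounded by $2\sigma T\delta_d$ in place of $\sigma T\delta_d$. The total $6\sigma T\delta_d$ in Theorem 1 still holds, by the following sharper count, valid for every $q$. Write $\delta_d=\delta'+\delta''$ for its two summands. The first term of (4) is at most
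$$2\sigma T\delta_d+2\sigma T(\delta')^q\delta_d^{1-q}\le2\sigma T\delta_d+2\sigma T\delta'.$$
The middle term is zero or at most $\sigma T(\delta'')^{q+1}\delta_d^{-q}\le\sigma T\delta''$. These two terms sum to at most $4\sigma T\delta_d$.

(a) Since $x=\Pi(y)=\Pi(J(x))$,
$$B(z,y)=\psi(z)-\psi(x)-\langle y,z-x\rangle,\qquad B(z,J(x))=\psi(z)-\psi(x)-\langle J(x),z-x\rangle.$$
The first inequality is now (1). For real $s,s'$, we have $(J(s')-J(s))(s'-s)\ge2^{2-q}|s'-s|^q$. Summing over coordinates and integrating along the segment from $x$ to $z$ gives the second inequality.

(b) We have $\psi(z)\le1/q$, $\psi^\star(J(a))=\|a\|^q/p\le1/p$ and $|\langle J(a),z\rangle|\le1$.

(c) The function $\psi$ is $1$-Lipschitz on $C$, because $\|J\|\le1$ there. ∎

## Appendix B: Proof of Lemma 2

We first project onto the cone and then rescale. For Hilbert space this identity appears in Bauschke et al. (2018).

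Let $w$ maximize $\langle y,\cdot\rangle-\frac1q\|\cdot\|^q$ over $K$, and put $\zeta=y-J(w)$. As $K$ is a cone, optimality means that $\zeta\le0$ on $K$ and $\langle\zeta,w\rangle=0$. As $K$ is a product, both statements hold in each block separately.

Put $L=\max\{1,\|w\|\}$ and $x=w/L\in C_q$. Then
$$y-J(x)=\zeta+(L^{q-1}-1)J(x).$$
For $z\in C_q$ we have $\langle\zeta,z-x\rangle\le0$. If $L>1$, then $\|x\|=1$ and $\langle J(x),z-x\rangle\le0$ as well. By (1), $x=\Pi(y)$. Moreover $J(x)=\beta(y-\zeta)$ with $\beta=L^{1-q}\in(0,1]$.

In the fixed block, $K_\varepsilon$ contains $\pm f_i$ and $-e_v$. So on this block $\zeta=-\kappa c+\sum_v\lambda_ve_v$ with $\lambda\ge0$. Let $s$ be the vector of $e$-coordinates of $x$. The blockwise orthogonality of $\zeta$ and $x$ gives
$$\kappa\,\mu(x)=\langle\lambda,s\rangle\le\|\lambda\|\,\|s_+\|\le\varepsilon\|\lambda\|\,\mu(x).$$
Since $\mu(x)\ge0$, the last assertion follows. ∎

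## Appendix C: Proof of Lemma 3

This is the standard Brunn–Minkowski argument (Matoušek, 2002, Chapter 14). By inner regularity, assume that $A$ and $A'$ are compact. Let $\tilde A=[0,1]\cdot A$ and $\tilde A'=[0,1]\cdot A'$. Every point of $(\tilde A+\tilde A')/2$ has norm at most
$$\max\Big\{\tfrac12,\sqrt{1-\gamma^2/4}\Big\}\le e^{-\gamma^2/8}.$$
The Brunn–Minkowski inequality states that the volume of this set is at least $\sqrt{\operatorname{vol}\tilde A\cdot\operatorname{vol}\tilde A'}$. Dividing by the volume of the unit ball gives $\sqrt{\Pr(A)\Pr(A')}\le e^{-D\gamma^2/8}$. ∎
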